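# Robust Low-Rank Matrix Completion Without Incoherence: Recovery Outside Few Rows and Columns Under Randomly Located Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies matrix completion with gross outliers when nothing is assumed about the singular vectors or the condition number of the unknown matrix. The entries of an $m\times n$ matrix ($m\le n$) of rank at most $r$ are observed independently with probability $p\ge(\log n)/n$. Each observation is handed, independently with probability $\eta<1/2$, to an adversary who sees all the data. Given a bound on the entries, our polynomial-time algorithm recovers every such matrix with high probability, to any prescribed accuracy, outside $O(r\sqrt{n/p}/(1-2\eta))$ rows and columns. For integer matrices, recovery there is exact. Under the planted clique conjecture, for $p=1$ and $r\le\sqrt n$, this number cannot be reduced by any power of $n$. A square integer matrix of known rank is recovered in full if every nonzero vector in its row or column space has at least $\delta n$ nonzero entries and $np\ge Cr^4\delta^{-2}(1-2\eta)^{-4}\log n$. The results extend to sign-symmetric outliers without moments, and partial recovery is stable under noise.**

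***Index Terms*—Matrix completion, outliers, incoherence, reweighting, planted clique.**

## I. Introduction

Rating matrices are incomplete, and some of the recorded ratings are wrong or malicious. A standard model for such data is

$$\tilde M=\Omega\odot(M+N),\tag{1}$$

where $M\in\mathbb R^{m\times n}$ has low rank, $\Omega$ is the 0–1 observation pattern, and $N$ contains noise and outliers. A natural estimate is $X^TY$, where the factors solve

$$\underset{X,Y}{\text{minimize}}\quad \|\Omega\odot(\tilde M-X^TY)\|_1+\frac\lambda2\left(\|X\|_F^2+\|Y\|_F^2\right).\tag{2}$$

Zhao, Babu, and Palomar [1] studied smooth robust variants of (2) for two kinds of outliers: heavy-tailed symmetric noise and randomly placed spikes. They assumed only that $M$ has low rank, and they proved a stationarity guarantee for their algorithm. This leaves open whether low rank alone permits efficient *recovery* in the presence of such outliers. We show that it does, apart from a small set of rows and columns.

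### A. Related Work

For randomly located outliers, the convex form of (2) recovers $M$ from a constant fraction of corrupted entries [2]–[4]. The fraction can approach one when the signs are random [5]. These theorems require incoherent singular subspaces and an entrywise bound on the product of the singular vector matrices. The guarantees for nonconvex methods under sparse outliers [6], [7] or heavy-tailed noise [8] also require incoherence. So do the recent optimal sampling bounds for clean data [9], [10]. Incoherence can be destroyed by changing the units of a single row.

The closest work without incoherence is by Kelner, Li, Liu, Sidford, and Tian [11]. They complete 99% of the rows and columns of any low-rank matrix from a number of samples almost linear in $r$. Their error bound scales with the Frobenius norm of the noise, so it does not cover gross outliers. We borrow their plan of repeatedly shrinking the residual while giving up its heavy rows and columns, and then finishing by regression. Outliers create a new obstacle, because the heavy rows may be computationally impossible to locate. This follows from the connection with planted clique found by Chen [12].

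Weighted nuclear norms for coherent matrices appear in [13], and it is known that reweighting a few rows can make any matrix incoherent [14]. Such weights depend on the unknown matrix. For linear regression with a known design, Diakonikolas, Park, and Tzamos [15] correct randomly located adversarial labels by combining the $\ell_1$ loss with Forster's rescaling [16]. Section V uses their idea. Our charging argument adapts the filtering principle of robust mean estimation [17].

### B. Contribution

The results hold in the random-location model of Section II. There, $\beta>0$ is the margin of inliers over spikes, and $\beta=1-2\eta$ when spikes are the only outliers.

1. We give a deterministic polynomial-time algorithm that, when the inliers are exact, recovers any matrix of rank at most $r$ outside $O(r\sqrt{n/p}/\beta)$ rows and columns. This number does not depend on coherence, condition number, dynamic range, or target accuracy. For square matrices, $O(nr^2/\beta^2+n\log n)$ samples thus suffice for 99% of the rows and columns.
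2. Assuming the planted clique conjecture, we show that this number is optimal up to a factor $n^{o(1)}$ for full observation, a fixed spike rate, and every $r\le\sqrt n$.
3. For square integer matrices of known rank with exact inliers, we recover all entries under a condition on supports alone. The sample size is $O(n\log n)$ when the other parameters are fixed.

The main device is a pair of weight vectors. The algorithm holds one, and the other exists only in the analysis. Each change of the first is charged to a decrease in its distance from the second.

### C. Organization and Notation

Section II states the model, and Section III presents the algorithm. Section IV gives its guarantee, its complexity, and the lower bound. Section V treats full recovery, and Section VI concludes. Longer proofs are in the appendices.

Throughout, $m\le n$ and $n\ge3$. A *line* is a row or a column. Row $i$ has index $i$, and column $j$ has index $m+j$. A statement holds *outside* a set of lines if it holds on the submatrix left after deleting them.

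For matrices, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the spectral, Frobenius, and nuclear norms. The $i$th largest singular value is $\sigma_i$, and $\|\cdot\|_{(l)}=\sigma_1+\dots+\sigma_l$. The symbol $\odot$ is the Hadamard product, and $C$ denotes absolute constants.

## II. Problem Statement

### A. Outlier Model

Each position independently receives one of five labels: *missing*, *inlier*, *spike*, *upward*, or *downward*. We assume $np\ge\log n$ and, at every position,

$$\begin{gathered}\Pr(\text{missing})=1-p,\qquad \Pr(\text{upward})=\Pr(\text{downward}),\\ \Pr(\text{inlier})-\Pr(\text{spike})\ge\beta p>0.\end{gathered}\tag{3}$$

An adversary who knows $M$ and all labels then chooses $N$. The only constraints are $N_{ij}\ge0$ at upward positions and $N_{ij}\le0$ at downward positions. We write

$$\Xi=\sum_{(i,j)\text{ inlier}}|N_{ij}|,$$

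and call the inliers *exact* if $\Xi=0$.

Both outlier types of [1] fit this model. Spikes at rate 15% give $\beta=0.7$. Independent symmetric noise is covered by calling its small values inliers and labeling the others by their signs. In particular, outliers may form a large majority.

A positive margin is necessary. With spikes at rate $1/2$, the zero matrix and the all-ones matrix can generate identically distributed data. It is also necessary to give up some lines, since a matrix with one nonzero entry has rank one and that entry cannot be told from a spike.

### B. A Property of the $\ell_1$ Loss

Let $\chi_{ij}$ be $1$ at inliers, $-1$ at spikes, and $0$ elsewhere. Let $\psi_{ij}$ be $1$ at upward positions, $-1$ at downward positions, and $0$ elsewhere. Checking each label gives, for every real $h$,

$$\Omega_{ij}\big(|N_{ij}-h|-|N_{ij}|\big)\ge\chi_{ij}|h|-\psi_{ij}h-2|N_{ij}|\,\mathbb 1\{\chi_{ij}=1\}.\tag{4}$$

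The analysis of the main algorithm uses randomness only through the next lemma, which is proved in Appendix A.

*Lemma 1:* There is an absolute constant $C_0\ge1$ with the following property. Put

$$\lambda=4\lceil C_0\sqrt{np}\,\rceil,\qquad s=\frac{\lambda}{4\beta p}=O\!\left(\frac{\sqrt{n/p}}\beta\right).$$

With probability at least $1-n^{-10}$, every $H\in\mathbb R^{m\times n}$ satisfies

$$\sum_{i,j}\big(\chi_{ij}|H_{ij}|-\psi_{ij}H_{ij}\big)\ge\frac\lambda4\left(\frac{\|H\|_1}s-\|H\|_*\right).\tag{5}$$

## III. Reweighted Minimization Algorithm

The algorithm receives a rank bound $r$ and a bound $B\ge\max_{i,j}|M_{ij}|$. We assume $l:=4r\le m$, since the guarantees are otherwise vacuous. It maintains an estimate $Z$, an error scale $\rho$, and a vector $u\in\mathbb R_+^{m+n}$. For any matrix $A$, define

$$A^u_{ij}=2^{-\lfloor u_i\rfloor-\lfloor u_{m+j}\rfloor}A_{ij}.$$

Increasing $u$ cannot increase any of the norms of $A^u$ listed in Section I-C.

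For matrices $X$ and $Y$ with $m$ and $n$ columns, let $\pi(X,Y)$ be the probability vector on the lines that is proportional to the squared column norms of $[X,Y]$. A *reweighting* adds such a vector to $u$.

### A. Correction Computation

We solve (2), with unrestricted inner dimension, for the weighted residual $R=(\tilde M-Z)^u$. This is the convex problem of minimizing $\|\Omega\odot(R-F)\|_1+\lambda\|F\|_*$. Its dual maximizes $\langle G,R\rangle$ subject to

$$|G_{ij}|\le\Omega_{ij},\qquad\|G\|_2\le\lambda.\tag{6}$$

An approximate solution is enough. We compute $X$, $Y$, and a matrix $G$ satisfying (6) such that

$$\|\Omega\odot(R-X^TY)\|_1+\lambda\nu\le\langle G,R\rangle+\lambda\rho,\qquad \nu:=\tfrac12\big(\|X\|_F^2+\|Y\|_F^2\big).\tag{7}$$

If $\nu$ is much larger than $\rho$, we downweight the lines that carry the correction and solve again.

### B. Rank Reduction

An accepted correction gives a matrix $W$ that may have high rank. Truncating it at once could retain large spurious components supported on a few lines and discard the signal. We therefore downweight lines by their leverage scores until $\sigma_l(W^u)$ is small, and truncate afterwards.

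**Algorithm 1: Reweighted Minimization Algorithm.**

**Require:** $\tilde M,\Omega,r,B,\lambda$, and an integer $T\ge1$. Set $Z=0$, $u=0$, $\rho=mnB$.

For $t=0,1,\dots,T$:

1. Compute $X,Y,G$ satisfying (6) and (7). If $\nu>32\rho$, set $u\leftarrow u+\pi(X,Y)$ and repeat this step.
2. Define $W$ by $W^u=Z^u+X^TY$. If $t=T$, return $W$.
3. While $\sigma_l(W^u)>\rho/(8l)$, set $u\leftarrow u+\pi(U^T,V^T)$, where $U$ and $V$ hold the top $l$ singular vectors of the current $W^u$.
4. Define $Z$ so that $Z^u$ is a best rank-$l$ approximation of $W^u$. Set $\rho\leftarrow\rho/2$.

## IV. Convergence and Complexity

### A. Convergence Analysis

Put $K_0=2^{47}rs=O(r\sqrt{n/p}/\beta)$. We have not optimized the constants.

*Theorem 2:* Suppose that the labels satisfy (5). Let $M$ be any matrix of rank at most $r$ with entries bounded by $B$, and suppose that $\Xi\le2^{1-T}\beta psmnB$. Then Algorithm 1 stops after at most $272(m+n)T$ reweightings. For every $K\ge K_0$, there is a set of at most $K$ lines outside which

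$$\sum_{i,j}|W_{ij}-M_{ij}|\le173\,smnB\;2^{-T\left(1-\frac{K_0}{2K}\right)}.\tag{8}$$

*Proof:* Appendix B bounds the number of reweightings. It also constructs $v\in\mathbb R_+^{m+n}$ such that, at termination,

$$\sum_\ell v_\ell\le\frac{K_0T}4,\qquad\|(W-M)^v\|_1\le173\,smnB\,2^{-T}.\tag{9}$$

At most $K$ lines have $v_\ell>K_0T/(4K)$. Every entry outside these lines has weight at least $2^{-K_0T/(2K)}$ in (9), which gives (8). ■

*Corollary 3:* Under (3), with probability at least $1-n^{-10}$, the following hold simultaneously for all $M$ of rank at most $r$ with entries bounded by $B$, and for all choices of the adversary.

(a) Suppose that the inliers are exact, and let $0<\varepsilon\le B$. For $T=\lceil2\log_2(173smnB/\varepsilon)\rceil$, the total absolute error outside at most $K_0$ lines is at most $\varepsilon$. If $M$ is an integer matrix and $\varepsilon<1/2$, rounding $W$ recovers $M$ exactly outside these lines.

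(b) Suppose that $\Xi\le\tau\beta pmn$ for a given $\tau\in(0,B]$. For $T=\lfloor\log_2(2sB/\tau)\rfloor$, the total absolute error outside at most $K_0T$ lines is at most $245\,\tau mn$.

*Proof:* Apply Lemma 1 and Theorem 2, with $K=K_0$ in (a) and $K=K_0T$ in (b). ■

*Remark 4:* Part (b) covers i.i.d. symmetric noise without moments. Call an observation an inlier if $|N_{ij}|\le\tau/2$, so that $\beta=\Pr(|N_{ij}|\le\tau/2)$. The bound on $\Xi$ then fails with probability at most $e^{-\beta pmn/3}$. If the noise density is at least $1/\sigma$ on $[-\tau/2,\tau/2]$, then $\beta\ge\tau/\sigma$. Hence at most $\epsilon n$ lines are lost as soon as $\tau\ge C\sigma rT/(\epsilon\sqrt{np})$.

### B. Computational Complexity

Algorithm 1 performs $O(nT)$ convex solves and singular value decompositions (SVDs). It can be aborted if this count is exceeded. The primal problem in Section III-A is unconstrained and has an explicitly bounded minimizer. The dual feasible set is bounded and contains a ball around zero in the observed coordinates. The ellipsoid method [18] therefore achieves (7) in polynomial time.

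Finite precision suffices throughout. Appendix B gives $\sum_\ell v_\ell=O(nT)$ and $\|(M-Z)^v\|_*\le\rho$, so the weights and iterates are at most exponentially large in a polynomial of the input length. We may round $Z$ to accuracy $\rho/(100n^2)$ and compute each SVD for a nearby matrix, because inequalities (15)–(17) leave constant slack. An $\ell_1$ error of $10^{-3}$ in $\pi$ changes the constants $1/16$ and $272$ in Appendix B to $1/17$ and $289$, which $K_0$ absorbs.

For rational data, the running time is thus polynomial in $n$, $T$, and the input length.

### C. A Matching Lower Bound

We use the planted clique conjecture at a fixed edge density $\eta$ (see, e.g., [19]). It states that, for every $c>0$ and all clique sizes at most $n^{1/2-c}$, every randomized polynomial-time test has vanishing advantage in distinguishing $G(n,\eta)$ from $G(n,\eta)$ with a randomly planted clique.

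*Theorem 5:* Fix a rational $\eta\in(0,1/2)$, a constant $\epsilon\in(0,1/2)$, and a polynomial-time computable rank $1\le r(n)\le\sqrt n$. Let $m=n$ and $p=1$, and let each entry be a spike with probability $\eta$ and exact otherwise. Under the planted clique conjecture at density $\eta$, no randomized polynomial-time algorithm achieves the following. For every integer matrix of rank at most $r$ with entries in $[0,r]$, and every adversary, it recovers the matrix outside $rn^{1/2-\epsilon}$ lines with probability at least $1/2$.

The proof is in Appendix C.

## V. Recovery of the Whole Matrix

Algorithm 1 does not identify the exceptional lines, but they can often be repaired. Say that $M\in\mathbb R^{n\times n}$ has *distance* $\delta$ if every nonzero vector in its row space or column space has at least $\delta n$ nonzero entries.

This property is unchanged by nonzero scalings of rows and columns. A rank-$r$ matrix whose $r\times r$ minors are all nonzero has distance $1-(r-1)/n$, however coherent it is.

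Some such condition is needed for full recovery. Suppose that $p\le1/2$ and that the column space contains a nonzero vector with at most $(\log n)/(4p)$ nonzero entries. With high probability, some column is unobserved on its support. Adding the vector to that column does not change the data or raise the rank.

*Theorem 6:* Fix an $n\times n$ integer matrix $M$ of rank $r$ and distance $\delta$, with entries bounded by $B$. Suppose that (3) holds, the inliers are exact, and

$$np\ge C\,\frac{r^4\log n}{\beta^4\delta^2}\tag{10}$$

for a sufficiently large absolute constant $C$. Given $r,\delta,\beta,p,B$, a deterministic polynomial-time algorithm returns $M$ with probability at least $1-3n^{-10}$, for every choice of the adversary.

The algorithm starts from the output of Algorithm 1. It then updates both factors in parallel, as in [1], using rescaled $\ell_1$ regressions. Appendix D shows that each sweep halves the number of incorrect lines.

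## VI. Conclusion

When outlier locations are random and exact inliers are more likely than spikes, low rank alone permits polynomial-time recovery outside $O(r\sqrt{n/p}/\beta)$ lines. Under the planted clique conjecture, this count is essentially optimal for full observation and a fixed spike rate. We have not proved a matching lower bound for vanishing $p$, and we do not claim that the exponent of $r$ in (10) is optimal. The results are theoretical: the constants are large, and the algorithm uses full convex solves. An SVD-free implementation in the spirit of [1] remains open.

## Appendix A: Proof of Lemma 1

Define

$$\Delta=\sup_{\|H\|_*\le1}\sum_{i,j}(\mathbb E\chi_{ij}-\chi_{ij})|H_{ij}|.$$

The left side of (5) is at least $\beta p\|H\|_1-(\Delta+\|\psi\|_2)\|H\|_*$. It therefore suffices to show that $\Delta+\|\psi\|_2\le C_0\sqrt{np}$.

Let $\Gamma$ be a matrix of independent uniform signs. Symmetrization and the contraction principle [20, Ch. 11] give $\mathbb E\Delta\le2\,\mathbb E\|\Gamma\odot\chi\|_2$. Also, $\psi$ has the same law as $\Gamma\odot\psi$.

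By [21], a fixed matrix $A$ with entries in $[-1,1]$, whose lines have Euclidean norm at most $a$, satisfies $\mathbb E\|\Gamma\odot A\|_2\le C(a+\sqrt{\log n})$. The largest number of observations in a line has expectation $O(np+\log n)$. Hence $\mathbb E\Delta$ and $\mathbb E\|\psi\|_2$ are $O(\sqrt{np})$.

Each of $\Delta$ and $\|\psi\|_2$ is a convex 1-Lipschitz function of independent variables in $[-1,1]$. Such a function exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ [20, Thm. 6.10]. Taking $t=10\sqrt{\log n}$ proves the lemma. ■

## Appendix B: Supplement to the Proof of Theorem 2

The assumption on $\Xi$ says that $2\Xi\le\lambda\rho$ in every round. The proof has three parts.

**Part 1)** We first show that the dual matrix $G$ remains informative under all smaller weights, including weights that the algorithm does not know.

*Lemma 7:* Let $X,Y,G$ satisfy (6) and (7). Put $F=X^TY$ and define $W$ by $W^u=Z^u+F$. Then $\langle G,F\rangle\ge\lambda(\nu-\rho)$. Moreover, if $0\le w_\ell\le2^{-\lfloor u_\ell\rfloor}$ for all lines and $H_{ij}=w_iw_{m+j}(W-M)_{ij}$, then

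$$\langle G,H\rangle+\frac{\lambda}{4s}\|H\|_1\le\frac\lambda4\|H\|_*+2\lambda\rho.\tag{11}$$

*Proof:* Put $D_{ij}=\Omega_{ij}|(\tilde M-W)_{ij}|-G_{ij}(\tilde M-W)_{ij}\ge0$. Inequality (7) reads

$$\|D^u\|_1+\big(\lambda\nu-\langle G,F\rangle\big)\le\lambda\rho.$$

Both terms are nonnegative, since $\|F\|_*\le\nu$. This proves the first claim and gives $\|D^u\|_1\le\lambda\rho$.

With $h=(W-M)_{ij}$, the bound $|G_{ij}|\le\Omega_{ij}$ gives

$$-G_{ij}h\ge\Omega_{ij}\big(|N_{ij}-h|-|N_{ij}|\big)-D_{ij}.$$

Apply (4), multiply by $w_iw_{m+j}\le1$, and sum. We obtain

$$-\langle G,H\rangle\ge\sum_{i,j}\big(\chi_{ij}|H_{ij}|-\psi_{ij}H_{ij}\big)-2\Xi-\|D^u\|_1.$$

Now (5) yields (11). ■

**Part 2)** We maintain a vector $v\ge u$ for the analysis, starting from $v=0$. After each reweighting, we replace $v$ by the coordinatewise maximum of $v$ and $u$. We also raise $v$ once per round, in Lemma 9. The invariant during Step 1 is

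$$\|(M-Z)^v\|_*\le\rho.\tag{12}$$

It holds initially because $\|M\|_*\le\|M\|_1\le mnB$, and increasing $v$ preserves it.

Call a line *lagging* if $v_\ell\ge u_\ell+1$, and let $\mathcal L$ be the set of lagging lines. Write $A_\circ$ for $A$ with its lagging lines set to zero. On every other line, the two weights differ by a factor of at most 2. Hence every unitarily invariant norm satisfies

$$\|(A^u)_\circ\|\le4\|A^v\|.\tag{13}$$

*Lemma 8:* Under (12), every reweighting in Step 1 has $\pi(\mathcal L)\ge1/16$.

*Proof:* Let $X_{\mathcal L}$ and $Y_{\mathcal L}$ consist of the lagging columns of $X$ and $Y$. By Cauchy–Schwarz,

$$\|F-F_\circ\|_*\le\|X_{\mathcal L}\|_F\|Y\|_F+\|X\|_F\|Y_{\mathcal L}\|_F\le2\nu\sqrt{\pi(\mathcal L)}.$$

The first claim of Lemma 7 then gives

$$\langle G,F_\circ\rangle\ge\lambda\big(\nu-\rho-2\nu\sqrt{\pi(\mathcal L)}\big).$$

Put $E=(M-Z)^u$, so that $\|E_\circ\|_*\le4\rho$ by (12) and (13). Inequality (11) applies to $H=F_\circ-E_\circ$, and $\|H\|_*\le\nu+4\rho$. Therefore

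$$\langle G,F_\circ\rangle=\langle G,H\rangle+\langle G,E_\circ\rangle\le\lambda(\nu/4+7\rho).$$

Since $\nu>32\rho$, the two bounds imply $2\nu\sqrt{\pi(\mathcal L)}\ge3\nu/4-8\rho\ge\nu/2$. ■

Set $k=2^{36}rs$.

*Lemma 9:* Under (12), the matrix $W$ of Step 2 satisfies $\|(W-M)^v\|_1\le173s\rho$. After raising $v$ by 17 on at most $k$ lines, we have

$$\|(W-M)^v\|_{(l)}\le\rho/512.\tag{14}$$

*Proof:* Let $H=(W-M)^v$, before $v$ is raised. Since $\nu\le32\rho$, (12) gives $\|H\|_*\le33\rho$. By (11) and $\|G\|_2\le\lambda$,

$$\|H\|_1\le s\big(5\|H\|_*+8\rho\big)\le173s\rho.$$

Write $H=P^TQ$ with $\|P\|_F^2+\|Q\|_F^2\le66\rho$. Call a line *heavy* if its column in $[P,Q]$ has squared norm above $66\rho/k$. There are at most $k$ heavy lines, and we raise $v$ on them.

Let $H_1$ be $H$ with the heavy lines set to zero. Its entries are bounded by $66\rho/k$, so

$$\|H_1\|_{(l)}^2\le l\|H_1\|_F^2\le4r\cdot\frac{66\rho}k\cdot173s\rho\le2^{-20}\rho^2.$$

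The new weighted error is $H_1$ plus a part on the heavy rows and a part on the remaining entries of the heavy columns. Each of these two parts has nuclear norm at most $2^{-17}\cdot33\rho$. Since $2^{-10}+66\cdot2^{-17}<1/512$, (14) follows. ■

The matrix $W$ is fixed during Step 3, so (14) persists there.

*Lemma 10:* Under (14), every reweighting in Step 3 has $\pi(\mathcal L)\ge1/16$.

*Proof:* Suppose that $\pi(\mathcal L)<1/16$. Write $A=W^u=U\Sigma V^T+A_\perp$, where $A_\perp$ is the tail of the SVD. Let $U_{\mathcal L}$ and $V_{\mathcal L}$ be $U$ and $V$ with their nonlagging rows set to zero. Then

$$U^TA_\circ V=(I-U_{\mathcal L}^TU_{\mathcal L})\,\Sigma\,(I-V_{\mathcal L}^TV_{\mathcal L})+U_{\mathcal L}^TA_\perp V_{\mathcal L}.$$

On the right side, delete from $U_{\mathcal L}$ and $V_{\mathcal L}$ all singular components larger than $1/2$. This changes the matrix by one of rank at most

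$$4\big(\|U_{\mathcal L}\|_F^2+\|V_{\mathcal L}\|_F^2\big)=8l\,\pi(\mathcal L)<2r.$$

All $4r$ singular values of the modified matrix are at least $\big((3/4)^2-1/4\big)\sigma_l(A)$. Consequently,

$$\sigma_{2r}(A_\circ)\ge\frac5{16}\sigma_l(A)>\frac{5\rho}{128\,l}.\tag{15}$$

On the other hand, $(M^u)_\circ$ has rank at most $r$. Weyl's inequality, (13), and (14) give

$$\sigma_{2r}(A_\circ)\le\sigma_r\big(((W-M)^u)_\circ\big)\le\frac{4\rho}{512\,r}=\frac{4\rho}{128\,l}.\tag{16}$$

This contradicts (15). ■

The matrix $Z$ produced by Step 4 satisfies $\|(W-Z)^v\|_2\le\rho/(8l)$, and $M-Z$ has rank at most $2l$. Before $\rho$ is halved, we thus have

$$\|(M-Z)^v\|_*\le2\|(W-M)^v\|_{(l)}+2l\|(W-Z)^v\|_2\le\frac\rho{256}+\frac\rho4<\frac\rho2.\tag{17}$$

This restores (12) for the next round.

**Part 3)** Consider the potential

$$\Phi=\sum_\ell u_\ell+16\sum_\ell(v_\ell-u_\ell).$$

A reweighting raises the first sum by 1. It raises no gap $v_\ell-u_\ell$, and it lowers each lagging gap by exactly $\pi_\ell$, because $\pi_\ell\le1$. By Lemmas 8 and 10, it does not increase $\Phi$.

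The increase of $v$ in Lemma 9 is needed only in rounds $0,\dots,T-1$. Each time, it adds at most $272\min(k,m+n)$ to $\Phi$. Hence at all times

$$\sum_\ell u_\ell\le\sum_\ell v_\ell\le\Phi\le272\min(k,m+n)\,T.$$

The number of reweightings equals $\sum_\ell u_\ell$, which proves termination and the stated count. Since $272k\le K_0/4$, the first inequality in (9) holds. The second is the first claim of Lemma 9 in round $T$. ■

## Appendix C: Proof of Theorem 5

Suppose that such an algorithm exists. Put $K=rn^{1/2-\epsilon}\le n^{1-\epsilon}$ and $\omega=\lceil n^{1/2-\epsilon/4}\rceil$. We build a test for graphs on $2n$ vertices, whose two halves index the rows and the columns. For now, let the planted clique contain each vertex independently with probability $\omega/n$. Denote its two parts by $I_1$ and $J_1$.

*The test.* Let $A$ be the adjacency block between the halves. Draw independent integers $\zeta_{ij}\ge0$ with $\Pr(\zeta_{ij}=z)=(1-\eta)\eta^z$. This can be done in polynomial time with negligible error in total variation. Draw $(I_t,J_t)$, $2\le t\le r$, independently with the law of $(I_1,J_1)$, and put $M_t=\mathbf 1_{I_t}\mathbf 1_{J_t}^T$. Run the algorithm on

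$$\tilde M_{ij}=A_{ij}(1+\zeta_{ij})+\sum_{t\ge2}(M_t)_{ij},$$

and call its output $\widehat M$. Let $\mathcal Q$ be the vertex set of a maximal matching in the support of $\widehat M-\sum_{t\ge2}M_t$. Accept if $|\mathcal Q|\le6n^{1-\epsilon}$ and the adjacency matrix induced on $\mathcal Q$, centered at its null expectation, has spectral norm at least $\omega/8$.

*No clique.* For a fixed set of $h$ vertices, this norm exceeds $C(\sqrt h+t)$ with probability at most $4e^{-t^2}$ [22, Sec. 4.4]. By a union bound, with high probability it is $O(\sqrt{n^{1-\epsilon}\log n})=o(\omega)$ for all admissible sets. The test therefore accepts with probability $o(1)$.

*Planted clique.* Off $I_1\times J_1$, the variable $A_{ij}(1+\zeta_{ij})$ has the law of $\zeta_{ij}$. On $I_1\times J_1$, it has the law of $1+\zeta_{ij}$. Thus $\tilde M=M+N$, where $M=\sum_{t=1}^rM_t$ and $N$ is independent of all the blocks. The entries of $N$ are i.i.d. and nonzero with probability $\eta$. This is a valid input, and the $r$ blocks are exchangeable given $(M,N,\widehat M)$.

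Let $\mathcal E$ be a smallest set of lines covering the support of $\widehat M-M$, chosen by a fixed rule. Let $\mathcal G$ be the event that $|\mathcal E|\le K$ and that no line belongs to more than $\log n$ blocks. Since $r\omega/n\le1$ for large $n$, we have $\Pr(\mathcal G)\ge1/2-o(1)$. By exchangeability,

$$\mathbb E\big[\mathbb 1_{\mathcal G}\,|\mathcal E\cap(I_1\cup J_1)|\big]\le\frac{K\log n}r=o(\omega).$$

Hence, with probability at least $1/2-o(1)$, the event $\mathcal G$ holds, $|I_1|\le2\omega$, and both $I_1\setminus\mathcal E$ and $J_1\setminus\mathcal E$ have at least $\omega/2$ elements.

On this event, the support of $\widehat M-\sum_{t\ge2}M_t$ is covered by $\mathcal E\cup I_1$. Thus $|\mathcal Q|\le2K+4\omega\le6n^{1-\epsilon}$. The support also contains $(I_1\setminus\mathcal E)\times(J_1\setminus\mathcal E)$. Since $\mathcal Q$ is a vertex cover, it contains one of these two sets, and hence a clique of size at least $\omega/2$. The centered norm is then at least $(1-\eta)(\omega/2-1)\ge\omega/8$, so the test accepts.

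Finally, condition on the clique size, which is at most $4\omega$ with high probability. For some fixed size in this range, the advantage is at least $1/2-o(1)$. This contradicts the conjecture. ■

## Appendix D: Proof of Theorem 6

Put $d=np$ and $\kappa=\beta\delta/(100r)$. Write $M_{ij}=a_i^Tb_j$ with $a_i,b_j\in\mathbb R^r$. We describe the update of the $b_j$. All statements also hold with rows and columns exchanged.

**Part 1) Two sampling events.** Let $\mathcal S$ be the family of sets

$$\{i:\ c^Ta_i>0,\ a_i^TQa_i>0\},\qquad c\in\mathbb R^r,\quad Q=Q^T.$$

It does not depend on the chosen factorization. By the Sauer–Shelah lemma, $|\mathcal S|\le(n+1)^{2r^2}$. For a fixed set in $\mathcal S$, a fixed column $j$, and $\xi\in\{\Omega,\chi,\psi\}$, Bernstein's inequality bounds the absolute sum of $\xi_{ij}-\mathbb E\xi_{ij}$ over the set by $\kappa d$, except with probability $2e^{-\kappa^2d/4}$. By (10), all these bounds hold with probability at least $1-n^{-10}$.

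For invertible $P$, put $z_i=Pa_i/\|Pa_i\|$, with $z_i=0$ if $a_i=0$. For a unit vector $w$ and $t\ge0$, the sets $\{i:\pm w^Tz_i>t\}$ belong to $\mathcal S$. Integrating over $t\in[0,1]$, or taking $t=0$, gives

$$\Big|\sum_i(\xi_{ij}-\mathbb E\xi_{ij})\,g_i\Big|\le2\kappa d\tag{18}$$

for each of $g_i=w^Tz_i$, $g_i=|w^Tz_i|$, and $g_i=\mathbb 1\{w^Tz_i\ne0\}$, uniformly in $P$ and $w$.

The second event is an expansion property. For every set of $q\le\kappa n/6$ rows, at most $q/2$ columns have more than $\kappa d$ observations in those rows. Otherwise, with $q'=\lfloor q/2\rfloor+1$, some $q\times q'$ block holds more than $\kappa dq'$ observations, which is at least six times the mean. This has probability at most $2^{-\kappa dq'}$ for each of at most $n^{3q'}$ blocks. By (10), the property holds with probability at least $1-n^{-10}$.

**Part 2) One regression.** Let $\Omega_j$ be the set of observed rows in column $j$. Suppose that we hold rational vectors $\hat a_i$ that equal $a_i$ for all but $\kappa d$ indices in $\Omega_j$. We show how to compute $b_j$ exactly.

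Define $\hat z_i$ from $\hat a_i$ as above, and put $\theta=\delta d/(10r)$. We first find $P$ such that

$$\sum_{i\in\Omega_j}\hat z_i\hat z_i^T\succeq\theta I,\tag{19}$$

using rank-one rescalings of the kind in [23]. Start from $P=I$. While (19) fails, choose a unit vector $w$ of polynomial bit length with $\sum_{i\in\Omega_j}(w^T\hat z_i)^2\le2\theta$, and replace $P$ by $(I+ww^T)P$.

Each step doubles $\det P$, so $\|P\|_2\ge2^{t/r}$ after $t$ steps. The terms $\log(\|P\hat a_i\|/\|\hat a_i\|)$, over the nonzero $\hat a_i$ with $i\in\Omega_j$, are nonnegative. Each grows by $\frac12\log(1+3(w^T\hat z_i)^2)$ in a step, so their sum grows by at most $3\theta$.

By Cramer's rule, there is an $L$, polynomial in the bit length, such that every basis among these vectors contains one with $\|P\hat a_i\|\ge e^{-L}\|P\|_2\|\hat a_i\|$. The vectors violating this inequality therefore lie in a hyperplane through the origin. By the distance assumption and (18), at least $\delta d-3\kappa d\ge\delta d/2$ of the vectors lie outside any such hyperplane. Hence

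$$\frac{\delta d}2\left(\frac{t\log2}r-L\right)\le3\theta t,$$

which forces $t\le11rL$. So (19) is reached in polynomial time.

Now minimize

$$\sum_{i\in\Omega_j,\ \hat a_i\ne0}\frac{|\tilde M_{ij}-\hat a_i^Tb|}{\|P\hat a_i\|}$$

over $b$ by linear programming. Any $b\ne b_j$ has the form $b_j+tP^Tw$ with $t>0$ and $\|w\|=1$. By (4) and (18), its objective exceeds that of $b_j$ by at least $t$ times

$$\sum_i\big(\chi_{ij}|w^Tz_i|-\psi_{ij}w^Tz_i\big)-2\kappa d\ \ge\ \beta p\sum_i|w^Tz_i|-6\kappa d.$$

Here the term $2\kappa d$ accounts for the incorrect $\hat a_i$. By (18) and (19),

$$p\sum_i|w^Tz_i|\ge\sum_{i\in\Omega_j}(w^T\hat z_i)^2-3\kappa d\ge\theta-3\kappa d.$$

The excess is thus at least $t(\beta\theta-9\kappa d)=t\kappa d>0$, and $b_j$ is the unique minimizer. Since $\kappa d>1$, this remains true when the weights are rounded with relative error $1/n$.

**Part 3) Initialization and sweeps.** Corollary 3(a) gives an integer matrix $\widehat M$ equal to $M$ outside at most $K=\lfloor K_0\rfloor$ lines. By (10), $K\le\kappa n/6$, so $2Kr+K<\delta n$. Deleting fewer than $\delta n$ rows and fewer than $\delta n$ columns of $M$ preserves its rank. Gaussian elimination therefore finds, greedily, $2K+1$ nonsingular $r\times r$ submatrices of $\widehat M$ with pairwise disjoint lines. At least $K+1$ of them use no exceptional line.

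For such a submatrix, with index sets $I$ and $J$, the vectors

$$a_i=M_{i,J}^T,\qquad b_j=M_{I,J}^{-1}M_{I,j}$$

factorize $M$. The same formulas applied to $\widehat M$ are correct on every nonexceptional line. Starting from these estimates, recompute all vectors in parallel by Part 2.

The true vectors have a known polynomial bound on their bit length. We set a result to zero if it exceeds this bound or if its rescaling takes more than $11rL$ steps. This keeps the running time polynomial and does not affect the regressions covered by Part 2.

By the expansion property, each sweep at least halves the number of incorrect vectors. After $\lfloor\log_2n\rfloor+1$ sweeps, none is left. We run this procedure from all $2K+1$ submatrices and return the product obtained by a majority of the runs, which is $M$. The three events used fail with total probability at most $3n^{-10}$. ■
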